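# A Short Proof of Unbiased and Consistent Instance-level Risk Estimation in Multiple Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple Instance Learning* (MIL) trains a classifier from labels attached to bags of instances. Peng and Zhang (2019) stated that, given the class prior, bag labels suffice to estimate the instance-level risk without bias and uniformly over a hypothesis space. In this paper, we give a short proof of both statements. After rescaling, the estimation error is a convex combination of two centred sample means. Its concentration therefore follows from the convexity of $\cosh$, although one sample is contained in the other. The only result quoted in the proof is Hoeffding's lemma. The argument also avoids an invalid step in the original proof and corrects one constant. We recover the printed bound for the loss its authors use, and show that it is false for some other losses.

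## 1 Introduction

In a MIL task, instances arrive in bags, and the learner is told only whether each bag contains a positive instance. Many applications nevertheless ask for the labels of single instances. For this purpose, Peng and Zhang (2019) proposed to minimize an estimate of the instance-level risk. Their main result has two parts: the estimate is unbiased (their Theorem 1), and it obeys an exponential deviation bound uniformly over a ball of a reproducing kernel Hilbert space (their Theorem 2).

The first part already has a short proof in the literature on positive-unlabeled (PU) learning, so the work lies in the second. Its original proof splits the error into three terms and applies a uniform convergence theorem of Rosasco et al. (2004) to each. It then bounds the probability that three events all occur from below by the smallest of their probabilities. This step is not valid, and a union bound in its place triples the claimed prefactor.

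In this work, we combine the terms before passing to probabilities. What remains is the textbook argument for supervised learning with one extra inequality. Our contributions are the following:

- We prove both parts from one decomposition. We use no uniform convergence theorem, bounded-difference inequality, symmetrization or contraction.
- We obtain the claimed prefactor and covering radius for an arbitrary hypothesis class. Bayes consistency is not needed, and the number of instances in negative bags may be random.
- We show that the constant $B$ in the exponent may be any number at least half the bound on the loss. The printed value of $B$ can be smaller than this, and we give a counterexample to the printed statement in such a case.

## 2 Related Work

Earlier results fall into two lines: rewriting the risk, and bounding the deviation of the rewritten estimator.

In the first line, Blum and Kalai (1998) reduced MIL with independent instances to learning with one-sided label noise. The identity behind Theorem 1 is the PU identity of du Plessis et al. (2014; 2015) with the two classes exchanged. Kiryo et al. (2017) derive it in two lines, and Mielniczuk and Wawrzeńczyk (2024) write down the same estimator for nested samples. We derive it by writing the loss as an affine function of the binary label, a known device used for example by Applebaum et al. (2026). We claim no novelty for this part.

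In the second line, Niu et al. (2016) and Kiryo et al. (2017) bound the uniform deviation of PU estimators through McDiarmid's inequality, symmetrization and contraction. Their bounds involve Rademacher complexities and can be sharper, but need a further step to be expressed by covering numbers. Bekker et al. (2019) use a union bound over a finite class for a different, propensity-weighted estimator. Our covering step is the standard one of Cucker and Smale (2002) and Rosasco et al. (2004). Using convexity to control a mixture of dependent averages is an idea of Hoeffding (1963, Section 5), developed further by Janson (2004). Our observation is that it applies to this estimator and yields the stated form of the bound directly.

## 3 Preliminaries and Problem Statement

### 3.1 Bags and Instances

Let $(X,Y)\in\mathcal X\times\{0,1\}$ be an instance and its label, with $\pi_0=\Pr(Y=0)>0$. Write $P$ for the law of $X$ and $P_0$ for its law given $Y=0$. The corresponding expectations of a function $h$ are $Ph$ and $P_0h$.

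A bag is negative exactly when all its instances are negative. The training bags contain $n$ instances $x_1,\dots,x_n$ in total. Those lying in negative bags are denoted by $x_1^-,\dots,x_m^-$, so $m\le n$.

### 3.2 Instance-level Risk and Its Estimator

Let $\mathcal C\subseteq\mathbb R$ be a closed interval, possibly all of $\mathbb R$. For a classifier $f:\mathcal X\to\mathcal C$ and a loss $L:\mathcal C\times\{0,1\}\to[0,\infty)$, both measurable, the risk is $R_L(f)=\mathbb E\,L(f(X),Y)$. Put
$$u_f(x)=L(f(x),1),\qquad v_f(x)=L(f(x),0)-L(f(x),1).$$
The estimator of Peng and Zhang, defined when $m\ge1$, is
$$\hat R_L^u(f)=\frac1n\sum_{i=1}^n u_f(x_i)+\frac{\pi_0}{m}\sum_{j=1}^m v_f(x_j^-).\tag{1}$$

### 3.3 Hoeffding's Lemma

If $\xi$ takes values in an interval of length $M$, then $\mathbb E\,e^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2M^2/8}$ for all real $\lambda$ (Hoeffding, 1963). Let $T$ be the mean of $r$ independent such variables, minus its expectation. Multiplying the $r$ bounds and averaging over $\pm\lambda$ gives
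$$\mathbb E\cosh(\lambda T)\le e^{\lambda^2M^2/(8r)}.\tag{2}$$

## 4 Methodology

We use two properties of the sample:

- **(A1)** $x_1,\dots,x_n$ are independent, and the average of their laws is $P$.
- **(A2)** Given $m$, the instances $x_1^-,\dots,x_m^-$ are i.i.d. with law $P_0$.

Nothing is assumed about the dependence between the two lists.

Both properties hold under the i.i.d. assumption of Peng and Zhang. There the labeled instances are i.i.d., and the grouping into bags is independent of the instances given their labels. Then (A1) is immediate, and (A2) follows by conditioning on the labels and the grouping.

They also hold in a fixed design. Here the bags and labels are set in advance, a fraction $\pi_0$ of the labels is negative, and the instances are drawn independently from their class-conditional laws. The count $m$ is random in the first model and constant in the second.

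### 4.1 Estimate $R_L$ from Bag Labels

**Theorem 1.** *If $u_f$ is $P$-integrable and $v_f$ is $P_0$-integrable, then*
$$R_L(f)=Pu_f+\pi_0P_0v_f.\tag{3}$$
*The first term of (1) is unbiased for the first term of (3). The second is unbiased for the second, given any value $m\ge1$. In particular, $\mathbb E\,\hat R_L^u(f)=R_L(f)$ whenever (1) is almost surely defined.*

*Proof.* Take expectations in
$$L(f(X),Y)=u_f(X)+\mathbb I(Y=0)\,v_f(X)$$
to get (3). The remaining claims follow from (A1) and (A2) by linearity. ∎

**Remark 1.** The original statement leaves aside the event $m=0$, on which (1) is undefined. If the empty average is read as zero, Theorem 1 shows that the bias is exactly $-\pi_0\Pr(m=0)\,P_0v_f$.

### 4.2 Consistency with a Bounded Loss Function

Let $\mathcal F$ be any class of classifiers, for example the ball $\mathcal H_R$ of radius $R$ in a reproducing kernel Hilbert space. Let $N(\eta)$ be the least number of sup-norm balls of radius $\eta$, with measurable centres, that cover $\mathcal F$. By clipping, the centres can be taken $\mathcal C$-valued.

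**Theorem 2.** *Let $L$ take values in $[0,M]$ and be $L_M$-Lipschitz in its first argument, and let $B\ge M/2$. For every $\epsilon>0$ and $1\le k\le n$,*
$$\Pr\Big\{m\ge k,\ \sup_{f\in\mathcal F}|R_L(f)-\hat R_L^u(f)|>\epsilon\Big\}\le 2N\Big(\frac{\epsilon}{4(1+2\pi_0)L_M}\Big)\,e^{-\frac{k\epsilon^2}{8(1+2\pi_0)^2B^2}}.\tag{4}$$
*In particular, if $m\ge1$ is constant,*
$$\Pr\Big\{\sup_{f\in\mathcal F}|R_L(f)-\hat R_L^u(f)|\le\epsilon\Big\}\ge 1-2N\Big(\frac{\epsilon}{4(1+2\pi_0)L_M}\Big)\,e^{-\frac{m\epsilon^2}{8(1+2\pi_0)^2B^2}}.\tag{5}$$

*Proof.* Put $c=1+2\pi_0$, $t=\epsilon/(2c)$ and $I=\mathbb I(m\ge k)$. By (1) and (3), the rescaled error is the convex combination
$$W_f:=\frac{\hat R_L^u(f)-R_L(f)}{c}=\frac1c\,U_f+\frac{2\pi_0}{c}\,V_f,$$
where
$$U_f=\frac1n\sum_i u_f(x_i)-Pu_f,\qquad V_f=\frac1m\sum_j\frac{v_f(x_j^-)}2-P_0\frac{v_f}2 .$$

Each of $u_f$ and $v_f/2$ takes values in an interval of length $M$. So (2) applies to $U_f$ with $r=n$ and, given $m$, to $V_f$ with $r=m$. For a fixed classifier $g$, Markov's inequality and the convexity of $\cosh$ give
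$$\begin{aligned}
\cosh(\lambda t)\Pr\{m\ge k,\ |W_g|>t\}&\le\mathbb E[I\cosh\lambda W_g]\\
&\le\frac1c\,\mathbb E[I\cosh\lambda U_g]+\frac{2\pi_0}c\,\mathbb E[I\cosh\lambda V_g]\le e^{\lambda^2M^2/(8k)}.
\end{aligned}$$
Take $\lambda=4kt/M^2$. Since $\cosh z\ge e^z/2$, the probability is at most $2e^{-2kt^2/M^2}\le 2e^{-k\epsilon^2/(8c^2B^2)}$.

Now cover $\mathcal F$ by $N(t/(2L_M))$ balls of radius $t/(2L_M)$. Replacing $f$ by the centre $g$ of its ball changes $u_f$ and $v_f/2$ by at most $t/2$ at every point. It therefore changes $U_f$ and $V_f$, and hence $W_f$, by at most $t$. An error above $\epsilon$ means $|W_f|>2t$, which forces $|W_g|>t$. A union bound over the centres proves (4), and $k=m$ gives (5). ∎

**Remark 2.** The proof places the bad event inside a finite union of measurable events. If the supremum is not measurable, (4) thus holds for outer probability.

### 4.3 Choose the Constant $B$

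Inequality (5) is the bound of Peng and Zhang, who state it with
$$B=L_MM+C_0,\qquad C_0=\max_y L(0,y).$$
This expression comes from Rosasco et al. (2004), where $M$ bounds the *classifiers*. Peng and Zhang use the same letter for the bound on the *loss*. We treat both readings.

**When $M$ bounds the classifiers.** Take $\mathcal C=[-M,M]$. On this interval the loss lies in $[0,B]$ by the Lipschitz condition. Theorem 2, applied with loss bound $B$, gives (5) for every such loss. It even allows $B/2$ in place of $B$, which multiplies the exponent by four.

**When $M$ bounds the loss.** Theorem 2 gives (5) exactly as printed whenever $L_MM+C_0\ge M/2$. This covers every case with $L_M\ge1/2$. It also covers the bounded loss that Peng and Zhang use, $L(w,y)=(\sigma(w)-y)^2$ with $\sigma$ the sigmoid function. For that loss, $M=1$, $C_0=1/4$ and $L_M\ge\max_{0\le s\le1}2s^2(1-s)=8/27$, so $B\ge59/108>1/2$.

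Under the second reading, some restriction on $B$ is unavoidable (the proof is in Appendix A).

**Proposition 1.** *There are a smooth Bayes consistent loss with values in $[0,M]$, a ball $\mathcal H_R$, and a sample satisfying (A1) and (A2), for which (5) with $B=L_MM+C_0$ is false.*

## 5 Conclusion

This work gives a short proof that the instance-level risk estimator of Peng and Zhang is unbiased and uniformly consistent. Its error is $1+2\pi_0$ times a convex combination of two centred means, so Hoeffding's lemma and a single cover suffice. The deviation bound holds for every $B\ge M/2$. This includes the printed constant for the loss used in the original experiments, and supplies a valid constant where the printed one fails.

## Appendix A: Proof of Proposition 1

**The loss.** Let $L(w,y)=(\sigma(w/100)-y)^6$. Then $M=1$, $C_0=1/64$ and $|\partial L/\partial w|\le6/400<1/64$. We take $L_M=1/64$, so the printed constant is $B=1/32$.

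This is a margin loss. With $s=\sigma(w/100)$ and $p=\Pr(Y=1\mid X)$, its conditional risk is $p(1-s)^6+(1-p)s^6$. This function is strictly convex in $s$ and has derivative $\frac3{16}(1-2p)$ at $s=1/2$. For $p\ne1/2$, its infimum over $w(2p-1)\le0$ is therefore attained at $w=0$ and exceeds the unrestricted infimum. This property is classification calibration, which for margin losses is equivalent to Bayes consistency (Bartlett et al., 2006, Theorem 1).

**The sample.** Let $X$ be uniform on $\{-1,1\}$ and independent of $Y$, with $\pi_0=1/2$. Draw $m$ negative and $m$ positive bags independently, each with one instance. Then (A1) and (A2) hold, and (1) equals the ordinary average loss on the $2m$ labeled instances.

**The class.** For the kernel $xx'$, the ball is $\mathcal H_R=\{x\mapsto\theta x:|\theta|\le R\}$. Take $R=100\ln9<220$, so that $\sigma(R/100)=0.9$ and $N(2)\le110$.

**The deviation.** For $f(x)=Rx$ we have $R_L(f)=(0.9^6+0.1^6)/2$. With probability $4^{-m}$, every positive instance equals $1$ and every negative instance equals $-1$. On this event $\hat R_L^u(f)=0.1^6$, so
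$$R_L(f)-\hat R_L^u(f)=\frac{0.9^6-0.1^6}{2}>\frac14 .$$
With $\epsilon=1/4$ and $B=1/32$, inequality (5) would give
$$4^{-m}\le2N(2)\,e^{-2m}\le220\,e^{-2m},$$
which is false for every $m\ge9$. ∎

The failure does not depend on fixing the labels. Among $2k$ i.i.d. one-instance bags, exactly $k$ are negative with probability at least $1/(2k+1)$. The left side of (4) is then at least $4^{-k}/(2k+1)$, which exceeds $220\,e^{-2k}$ for large $k$.
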